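# SADDLE POINT TRAPS FOR THREE-TERM RMIL CONJUGATE GRADIENT METHODS AND A SHARP RANGE FOR THE HYBRIDIZATION PARAMETER

Claude

*Autonomous unpublished manuscript*

**Abstract.** The NTTRMIL method of Salihu, Kumam, Salihu and Seangwattana combines two three-term RMIL directions through a parameter $\eta_k$ derived from the secant equation. Its convergence theorem concerns first-order stationarity. We show that this theorem cannot be improved to almost sure avoidance of saddle points. Fix any Dai–Liao parameter $t>0$, any safeguard, any strong Wolfe constants $\delta<\sigma$ with $\delta<1/2$, and a line search with geometric trial steps of ratio $q>1/(1-\sigma)$. In every dimension $n\ge3$, we construct a nondegenerate saddle point that attracts an open cone of nearby starting points at a linear rate. The trap survives small $C^2$ perturbations of the objective. For large $n$, it can be made to capture a nearby random start, rotation invariant about the saddle, with probability at least $1-6e^{-cn}$. We also determine which parameters exclude such local traps. A constant $\eta$ excludes them, for all strong Wolfe steps with sufficiently small $\sigma$, if and only if $-1<\eta<8$. Parameters in $[0,1]$ exclude them for every $\sigma<1$.

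**Mathematics Subject Classification.** 65K05, 90C26, 90C30.

**Keywords.** Three-term conjugate gradient method, hybridization parameter, strong Wolfe line search, saddle point, random initialization.

## 1. Introduction

We study the problem

$$\min f(x),\qquad x\in\mathbb R^n, \tag{1.1}$$

where $f$ is continuously differentiable and may be nonconvex. A conjugate gradient (CG) method starts from $x_0$ with $d_0=-g_0$ and sets $x_{k+1}=x_k+\alpha_kd_k$. We write $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The step $\alpha_k>0$ satisfies the strong Wolfe conditions

$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k,\qquad |g_{k+1}^Td_k|\le-\sigma g_k^Td_k, \tag{1.2}$$

with $0<\delta<\sigma<1$. Put

$$\beta_k=\frac{g_k^Ty_{k-1}}{\|d_{k-1}\|^2},\qquad \rho_k=\frac{g_k^Td_{k-1}}{\|d_{k-1}\|^2},\qquad P_k=I-\frac{g_kg_k^T}{\|g_k\|^2}.$$

The first quantity is the RMIL coefficient of Rivaie *et al.* [13]. Liu *et al.* [7] obtained a descent method from it by a correction along $y_{k-1}$, in the manner of Zhang *et al.* [16]. A correction along $g_k$, in the manner of Cheng [3], also gives descent. Recently, Salihu *et al.* [14] joined the two corrections in the family

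$$d_k=\begin{cases}-g_k,&\text{if } g_k^Ty_{k-1}\le0,\\ -g_k+\beta_kd_{k-1}-\rho_ky_{k-1}+\eta_k\rho_kP_ky_{k-1},&\text{otherwise.}\end{cases} \tag{1.3}$$

The first case is called a restart. The two parent directions correspond to $\eta_k=0$ and $\eta_k=1$, and every member of the family satisfies

$$g_k^Td_k=-\|g_k\|^2. \tag{1.4}$$

To imitate a quasi-Newton direction, their NTTRMIL method takes

$$\eta_k=\begin{cases}\dfrac{\|y_{k-1}\|^2-g_k^Ty_{k-1}-t\,s_{k-1}^Td_{k-1}}{\|P_ky_{k-1}\|^2},&\text{if } k\in K,\\[2mm] 0,&\text{otherwise,}\end{cases} \tag{1.5}$$

where $t>0$ is a Dai–Liao parameter [4], $\varphi\in(0,1)$ is a safeguard, and

$$K=\{k:\ 0<g_k^Ty_{k-1}\le(1-\varphi)\|g_k\|\|y_{k-1}\|\}.$$

Theorem 3.5 of [14] asserts that $\liminf\|g_k\|=0$ when the level set is bounded and the gradient is Lipschitz continuous.

For several other first-order methods more is known. A *strict saddle* is a critical point whose Hessian has a negative eigenvalue. Gradient descent with a small constant step avoids strict saddles from almost every start [6], and O'Neill and Wright [12] proved a similar result for the heavy-ball method. Muşat and Boumal proved avoidance for almost every constant step and for a stabilized backtracking search with almost every initial step [8]. They also treated varying step sequences [9].

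In the opposite direction, the gradient descent examples in [15] and [8, Remark 6] send an open set to a saddle. They need an exceptional step size, and disappear under almost every change of it. Saddles can also attract projected gradient descent on constrained problems [11] and the pure Newton iteration [5], which is not a descent method.

The design of (1.5) raises a specific question. Does a parameter that imitates Newton's direction inherit its attraction to saddles, in spite of (1.2) and (1.4)? We show that it can, although neither parent direction does. Informally, a *trap* is a critical point that can be approached, without leaving its vicinity, from a whole open cone of nearby starts (Definition 2.3). The contributions are as follows:

- For every $t>0$, $\varphi$, $\sigma$ and $\delta<1/2$, NTTRMIL with a geometric line search of ratio $q>1/(1-\sigma)$ is trapped by a nondegenerate saddle in each dimension $n\ge3$. The trap is stable under small changes of the function and of the trial steps (Theorem 3.4).
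- No strict saddle is a trap if $\eta_k$ stays in a compact subset of an explicit interval $I_\sigma\supset[0,1]$. The same holds for (1.5) with $t=0$ and $\sigma<\sqrt\varphi/2$ (Theorem 3.1).
- The intervals $I_\sigma$ increase to $(-1,8)$ as $\sigma\to0$, and this range is exact. Every constant $\eta\notin(-1,8)$ has a quadratic saddle as a trap, for suitably chosen strong Wolfe steps with any $\sigma$ and $\delta<1/2$ (Theorem 4.2).
- In high dimension, the NTTRMIL trap can be made to capture a nearby random start, rotation invariant about the saddle, with probability exponentially close to one (Theorem 5.1).

To our knowledge, the literature contains no perturbation-stable saddle trap for a sufficient descent CG method under arbitrarily tight strong Wolfe conditions. Our construction follows the normalized gradient through a two-step cycle, an idea that goes back to Akaike's analysis of steepest descent [1].

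Section 2 derives a sign property of (1.3) and states the algorithm. Section 3 proves the escape and trapping theorems. Section 4 shows that the interval is sharp, Section 5 treats random starts, and Section 6 concludes.

## 2. Sign property of RMIL methods and algorithm

A *run* is a sequence generated by (1.3) with steps satisfying (1.2). It ends if the gradient vanishes or no such step exists. A run that ends at a critical point is regarded as converging to it.

At an iteration without restart we have $\beta_k>0$, and (1.3) can be written as

$$d_k=-b_kg_k-c_kg_{k-1}+\beta_kd_{k-1}. \tag{2.1}$$

With $\chi_k=-\rho_k\,g_k^Tg_{k-1}/\|g_k\|^2$, the coefficients are

$$b_k=1+\rho_k+\eta_k\chi_k,\qquad c_k=(\eta_k-1)\rho_k,\qquad a_k:=b_k+c_k=1+\eta_k(\rho_k+\chi_k). \tag{2.2}$$

These coefficients govern the motion along directions of negative curvature. Indeed, let $f(x)=\frac12x^THx$ and $He=-\nu e$, where $\|e\|=1$ and $\nu>0$. Until the first restart, $z_k=e^Tx_k$ and $p_k=e^Td_k$ satisfy

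$$p_0=\nu z_0,\qquad z_{k+1}=z_k+\alpha_kp_k,\qquad p_k=\nu(b_kz_k+c_kz_{k-1})+\beta_kp_{k-1}. \tag{2.3}$$

Hence $z_k=Q_k(\nu)z_0$, where the polynomial $Q_k$ is determined by the scalars $\alpha_j,b_j,c_j,\beta_j$ of the run. We have $Q_k(0)=1$, and the coefficient of $\nu^k$ is $\alpha_0\cdots\alpha_{k-1}b_1\cdots b_{k-1}$. In particular,

$$Q_1(\nu)=1+\alpha_0\nu,\qquad Q_2(\nu)=1+\alpha_0\nu+\alpha_1\nu(\alpha_0b_1\nu+a_1+\beta_1). \tag{2.4}$$

A negative $b_1$ gives $Q_2$ a positive root. At that root, two descent steps erase the component that should lead away from the saddle.

To see when such signs are impossible, consider the unit vectors $\hat g,\hat d,\hat h$ along $g_k$, $d_{k-1}$ and $-g_{k-1}$. Set

$$m=\hat d^T\hat h,\qquad \ell=\hat g^T\hat d,\qquad \gamma=\hat g^T\hat h,\qquad r=\|g_k\|/\|g_{k-1}\|.$$

By (1.4), $m=\|g_{k-1}\|/\|d_{k-1}\|\in(0,1]$. Therefore $\rho_k=rm\ell$ and $\chi_k=m\ell\gamma$. Moreover,

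$$4\ell\gamma\ge-(\ell-\gamma)^2\ge-\|\hat d-\hat h\|^2=-2(1-m).$$

It follows that

$$-\frac18\le-\frac{m(1-m)}2\le\chi_k\le1. \tag{2.5}$$

The second condition in (1.2) gives

$$|\rho_k|\le\sigma m^2. \tag{2.6}$$

Define

$$\mu(\sigma)=\max_{0\le m\le1}\Big(\sigma m^2+\frac{m(1-m)}2\Big)=\begin{cases}\dfrac1{8(1-2\sigma)},&\sigma\le\frac14,\\[2mm] \sigma,&\sigma\ge\frac14,\end{cases}\qquad I_\sigma=\Big(\sigma-1,\ \frac1{\mu(\sigma)}\Big).$$

Then $[0,1]\subset I_\sigma$ for every $\sigma<1$, and $I_\sigma=(-1+\sigma,\,8-16\sigma)$ for $\sigma\le1/4$.

**Theorem 2.1.** *Suppose that one of the following holds:*

(a) *all $\eta_k$ lie in a fixed compact subset of $I_\sigma$;*

(b) *$\eta_k$ is given by (1.5) with $t=0$, and $\sigma<\sqrt\varphi/2$;*

(c) *all line searches are exact.*

*Then there is $\kappa\in(0,1]$, independent of $f$ and of the run, such that every iteration without restart satisfies*

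$$b_k>0,\qquad a_k\ge\kappa b_k. \tag{2.7}$$

*Proof.* (a) From (2.2), (2.5) and (2.6),

$$\min\{a_k,b_k\}\ge\begin{cases}1-\max\{1,\eta_k\}\,\mu(\sigma),&\eta_k\ge0,\\ 1-\sigma-|\eta_k|,&-1<\eta_k<0.\end{cases}$$

The right side has a positive lower bound on each compact subset of $I_\sigma$. Since $b_k\le2+|\eta_k|\le10$, we obtain (2.7).

(b) If $k\notin K$, then $\eta_k=0$ and the estimate in (a) applies. Let $k\in K$. We have

$$\|P_ky_{k-1}\|^2=(1-\gamma^2)\|g_{k-1}\|^2,\qquad \hat g^Ty_{k-1}=(r+\gamma)\|g_{k-1}\|.$$

The safeguard implies $\|P_ky_{k-1}\|^2\ge\varphi\|y_{k-1}\|^2$, so

$$0<r+\gamma\le\sqrt{(1-\gamma^2)/\varphi}. \tag{2.8}$$

Formula (1.5) becomes $\eta_k=(1+r\gamma)/(1-\gamma^2)$. Using $r\chi_k=\gamma\rho_k$, we get

$$b_k=1+\frac{\rho_k+\chi_k}{1-\gamma^2},\qquad c_k=\frac{\gamma\rho_k(r+\gamma)}{1-\gamma^2}.$$

The Gram determinant of $\hat g,\hat d,\hat h$ is nonnegative, which gives $1-\gamma^2+2\chi_k\ge m^2$. Hence

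$$2b_k-1\ge\frac{(1-2\sigma)m^2}{1-\gamma^2}\ge0.$$

If $c_k\ge0$, then $a_k\ge b_k$. If $c_k<0$, then $\chi_k<0$, so $1-\gamma^2\ge m^2$. In that case (2.6) and (2.8) give $|c_k|\le\sigma/\sqrt\varphi$, and therefore $a_k\ge(1-2\sigma/\sqrt\varphi)b_k$.

(c) Here $\rho_k=\chi_k=0$, so $a_k=b_k=1$. □

To obtain a deterministic method we must specify the line search, which [14] leaves open. Let $\Phi(\alpha)=f(x_k+\alpha d_k)$. We call a trial step $\alpha$

- *acceptable* if it satisfies (1.2) and has a lower value of $\Phi$ than all earlier trials of that search;
- *too short* if it satisfies the first condition in (1.2), has a lower value than all earlier trials, and $\Phi'(\alpha)<-\sigma\|g_k\|^2$;
- *too long* if $\Phi'(\alpha)>\sigma\|g_k\|^2$.

**Algorithm 1: NTTRMIL with a geometric line search.**

**Step 1:** Choose $x_0$, the parameters $t,\varphi,\delta,\sigma$, a first trial step $\bar\alpha>0$ and a ratio $q>1$. Put $k=0$ and $d_0=-g_0$.

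**Step 2:** Stop if $g_k=0$.

**Step 3:** Try $\alpha=\bar\alpha$. While all trials have been too short, multiply $\alpha$ by $q$. While all trials have been too long, divide $\alpha$ by $q$. If this produces an acceptable step, call it $\alpha_k$. Otherwise, find a step satisfying (1.2) by any procedure.

**Step 4:** Put $x_{k+1}=x_k+\alpha_kd_k$, increase $k$, compute $d_k$ from (1.3) and (1.5), and return to Step 2.

**Remark 2.2.** For $q=2$, Step 3 covers the usual doubling and bisection search. When $t\bar\alpha<1$, no trial in our examples is too long. The examples then also cover the bracketing algorithm [10, Algorithm 3.5] with expansion factor $q$ and a sufficiently large maximal step, whatever interpolation its zoom phase uses.

**Definition 2.3.** A critical point $x^*$ is a *trap* for a rule choosing $\eta_k$ if there are a nonempty open cone $\mathcal C$ and a constant $C$ with the following property. From every $x_0\in x^*+\mathcal C$ sufficiently close to $x^*$, some run converges to $x^*$ and satisfies

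$$\sup_k\|x_k-x^*\|\le C\|x_0-x^*\|. \tag{2.9}$$

Thus the absence of traps is a statement about all strong Wolfe line searches at once.

## 3. Convergence analysis near saddle points

We first show that the sign property forces escape.

**Theorem 3.1.** *Suppose that (a), (b) or (c) of Theorem 2.1 holds. Let $f$ be twice differentiable at a critical point $x^*$, and let $\nabla^2f(x^*)e=-\nu e$ with $\|e\|=1$ and $\nu>0$. Then $x^*$ is not a trap. If $f$ is quadratic, no run with $e^T(x_0-x^*)\ne0$ converges to $x^*$.*

*Proof.* Put $z_k=e^T(x_k-x^*)$, $p_k=e^Td_k$ and $w_k=-e^Tg_k$. We claim that $|z_k|$ increases along any run for which there is $E\ge0$ with

$$|w_k-\nu z_k|\le E\ \text{ for all }k,\qquad \kappa\nu|z_0|>2E. \tag{3.1}$$

Replacing $e$ by $-e$ if necessary, assume $z_0>0$. Then $p_0=w_0>0$. Suppose that $p_0,\dots,p_{k-1}>0$. Then $z_0<\dots<z_k$, and both $w_{k-1}$ and $w_k$ are positive. At a restart, $p_k=w_k>0$. Otherwise (2.7) gives $c_k\ge-(1-\kappa)b_k$, and (2.1) yields

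$$p_k\ge b_k\big(w_k-(1-\kappa)w_{k-1}\big)\ge b_k(\kappa\nu z_0-2E)>0.$$

This proves the claim.

For a quadratic we can take $E=0$, which proves the last assertion. In general, suppose that $x^*$ is a trap. Choose a unit vector $u\in\mathcal C$ with $e^Tu\ne0$, and let $x_0=x^*+\varepsilon u$. By (2.9), the first inequality in (3.1) holds with $E=o(\varepsilon)$. The second then holds for small $\varepsilon$. So $|z_k|\ge|z_0|>0$ for all $k$, contradicting convergence to $x^*$. □

We now turn to NTTRMIL itself.

**Assumption 3.2.** The parameters of Algorithm 1 satisfy

$$t>0,\quad 0<\varphi<1,\quad 0<\delta<\sigma<1,\quad \delta<\tfrac12,\quad \bar\alpha>0,\quad q(1-\sigma)>1.$$

On a quadratic with $d_k^THd_k>0$, the *relative length* of a step $\alpha$ is $\omega=\alpha\,d_k^THd_k/\|g_k\|^2$. By (1.4),

$$\Phi'(\alpha)=(\omega-1)\|g_k\|^2,\qquad \Phi(\alpha)=\Phi(0)-\alpha\Big(1-\frac\omega2\Big)\|g_k\|^2. \tag{3.2}$$

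Thus (1.2) is equivalent to $|\omega-1|\le\sigma$ and $\omega\le2(1-\delta)$. Also, $\Phi$ increases with $|\omega-1|$.

**Theorem 3.3.** *Suppose that Assumption 3.2 holds. There are $\lambda_1,\lambda_2,\lambda_3>0$ and an open cone $\mathcal C_3\subset\mathbb R^3\setminus\{0\}$ with the following properties. The cone is invariant under sign changes of the coordinates and contains a point $(\bar x_1,\bar x_2,0)$ with $\bar x_1,\bar x_2>0$. Apply Algorithm 1 to $\frac12x^THx$, where $H=\operatorname{diag}(\lambda_1,\lambda_2,-\lambda_3)$, from any nonzero $x_0$ in the closure of $\mathcal C_3$. Then:*

(i) *the trial steps of the first two searches, and their classification as too short, too long or acceptable, do not depend on $x_0$, and the defining inequalities are strict;*

(ii) *$0<g_1^Ty_0<(1-\varphi)\|g_1\|\|y_0\|$ and $g_2^Ty_1<0$;*

(iii) *$x_2\in\mathcal C_3$ and $\|Hx_2\|<\frac12\|Hx_0\|$.*

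*Proof.* The proof has four steps.

**I. Choice of constants.** Let $i\ge0$ be the least integer with $t_0:=t\bar\alpha q^{-i}<1$. Since $(1+\sigma)/q<1$, we can fix $\omega$ with

$$\max\{t_0,\ 1-\sigma,\ (1+\sigma)/q\}<\omega<1. \tag{3.3}$$

For a large integer $j$, put

$$h=q^{-i-j},\qquad \tau=\frac{t_0}h-1>0,\qquad M=\sqrt{\frac\omega h-1}.$$

Note that $M^2>\tau$. Define $\psi_*,\xi_*\in(0,\pi/2)$ by

$$\cot\psi_*=\frac M\tau,\qquad \tan\xi_*=\frac{hM}{1-h}.$$

As $j\to\infty$, we have $\psi_*\to\pi/2$ and $\xi_*\to0$. Also $\tan\psi_*\tan\xi_*=(t_0-h)/(1-h)<1$. We may therefore fix $j$ so that

$$\cos\psi_*<1-\varphi,\qquad \xi_*<\psi_*,\qquad \psi_*+\xi_*<\frac\pi2. \tag{3.4}$$

Let $\lambda=1/(\bar\alpha q^j)$. Dividing $f$ and $t$ by $\lambda$, and multiplying all steps by $\lambda$, leaves the iterates unchanged. We work in these units. The Dai–Liao parameter is then $1+\tau$, and the first trial step is $q^{-j}=hq^i$. We take

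$$H=\begin{pmatrix}I_2+\varepsilon D&0\\0&-\nu\end{pmatrix},\qquad D=\operatorname{diag}\Big(\tan\frac{\psi_*+\xi_*}2,\ -\tan\frac{\psi_*-\xi_*}2\Big),$$

where $\varepsilon>0$ is small and $\nu>0$ will be chosen last.

**II. Two iterations in the plane of positive curvature.** Let $g_0=u=(\cos\theta,\sin\theta)$ lie in the plane of the first two coordinates, with $\theta$ near $\theta_*=-(\psi_*+\xi_*)/2$. Put $v=Du$, let $\Theta(\theta)$ be the polar angle of $v$, and set $\psi=\Theta(\theta)-\theta$. By the choice of $D$, we have $\Theta(\theta_*)=(\psi_*-\xi_*)/2$, so $\psi=\psi_*$ at $\theta_*$. All limits in this step are taken as $(\theta,\varepsilon)\to(\theta_*,0)$.

The trials $q^{-j},\dots,q^{-1},1$ of the first search have relative lengths tending to these same numbers. Since $q^{-1}<1-\sigma$ and $\delta<1/2$, all but the last are too short and the last is acceptable. Thus $\alpha_0=1$, and

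$$d_0=s_0=-u,\qquad g_1=-\varepsilon v,\qquad y_0=-u-\varepsilon v.$$

The cosine of the angle between $g_1$ and $y_0$ tends to $\cos\psi_*\in(0,1-\varphi)$, so $1\in K$. Direct substitution gives

$$\rho_1=\varepsilon u^Tv,\qquad \beta_1=\varepsilon u^Tv+\varepsilon^2\|v\|^2,\qquad \chi_1=\cos^2\psi,\qquad \eta_1=\frac{\varepsilon u^Tv-\tau}{\sin^2\psi}.$$

Consequently,

$$b_1\to1-\tau\cot^2\psi_*=1-\frac{M^2}\tau<0. \tag{3.5}$$

Let $J$ denote rotation by $\pi/2$. Since $P_1y_0=-P_1u=\sin\psi\,Jv/\|v\|$, formula (1.3) gives

$$d_1=\varepsilon(v-NJv),\qquad N=\frac{\tau\cos\psi-\varepsilon\|v\|}{\sin\psi}\to M.$$

Because $h(1+M^2)=\omega$, the trials $hq^i,\dots,hq,h$ of the second search have relative lengths tending to $\omega q^i,\dots,\omega q,\omega$. By (3.3), all but the last are too long and the last is acceptable. Hence $\alpha_1=h$, and

$$-g_2/\varepsilon=(1-h)v+hNJv-\varepsilon hD(v-NJv). \tag{3.6}$$

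It follows that $\|g_2\|\to0$ and

$$\frac{g_2^Ty_1}{\|g_1\|^2}\to-h(1-h)+h^2M^2=h(\omega-1)<0.$$

So the method restarts at $x_2$. All these tests hold with strict inequalities near the limit.

**III. An attracting direction.** The right side of (3.6) is smooth and nonzero near $(\theta_*,0)$. Let $F(\theta,\varepsilon)$ be its polar angle. Then

$$F(\theta,0)=\Theta(\theta)+\xi\big(\Theta(\theta)-\theta\big),\qquad \tan\xi(\psi)=\frac{h\tau}{1-h}\cot\psi.$$

Since $\xi(\psi_*)=\xi_*$, we have $F(\theta_*,0)=-\theta_*$. Both $\tan\Theta/\tan\theta$ and $\tan\xi\tan\psi$ are constant. Logarithmic differentiation gives

$$A:=-\Theta'(\theta_*)=\frac{\sin(\psi_*-\xi_*)}{\sin(\psi_*+\xi_*)},\qquad B:=-\xi'(\psi_*)=\frac{\sin2\xi_*}{\sin2\psi_*}.$$

By (3.4), $0<A<1$. Also $0<B<1$, because

$$\sin2\psi_*-\sin2\xi_*=2\cos(\psi_*+\xi_*)\sin(\psi_*-\xi_*)>0.$$

Therefore

$$\partial_\theta F(\theta_*,0)=1-(1+A)(1-B)\in(-1,1).$$

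By the implicit function theorem, for small $\varepsilon$ there is $\theta_\varepsilon$, tending to $\theta_*$ as $\varepsilon\to0$, such that

$$F(\theta_\varepsilon,\varepsilon)=-\theta_\varepsilon,\qquad |\partial_\theta F(\theta_\varepsilon,\varepsilon)|<1.$$

Fix $\varepsilon>0$ so small that $I_2+\varepsilon D$ is positive definite, $\theta_\varepsilon\in(-\pi/2,0)$, and the run from $\theta_\varepsilon$ passes all the tests of Step II with $b_1<0$ and $\|g_2\|<1/2$.

**IV. The direction of negative curvature.** The planar run just fixed does not depend on $\nu$. Its polynomial $Q_2$ has $Q_2(0)=1$ and a negative leading coefficient. Choose $\nu>0$ with $Q_2(\nu)=0$.

Now let $g_0=(\cos\theta,\sin\theta,z)$ with $(\theta,z)$ near $(\theta_\varepsilon,0)$. The strict tests persist. Change the sign of the first coordinate of $g_2$, and rescale by a positive factor to the form $(\cos\theta',\sin\theta',z')$. This defines a smooth map $\Psi(\theta,z)=(\theta',z')$ with

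$$\Psi(\theta,0)=(-F(\theta,\varepsilon),0).$$

In particular, $(\theta_\varepsilon,0)$ is a fixed point. By symmetry, $\theta'$ is even in $z$. By (2.3), $z'$ is the product of $z$ and a smooth factor, and that factor vanishes at the fixed point because $Q_2(\nu)=0$. Hence the Jacobian of $\Psi$ there is $\operatorname{diag}(-\partial_\theta F,0)$, which has norm less than one.

Choose an open disc $U$ about the fixed point so small that $\Psi(\overline U)\subset U$, and that the strict tests and $\|g_2\|<\frac12\|g_0\|$ hold on $\overline U$. Let $\mathcal C_3$ consist of all positive multiples and coordinate sign changes of the points

$$H^{-1}(\cos\theta,\sin\theta,z)^T,\qquad(\theta,z)\in U.$$

On a diagonal quadratic, these two iterations commute with positive scalings and sign changes of $x_0$. This proves (i)–(iii). Multiplying $H$ by $\lambda$ restores the original units. □

Next we pass to arbitrary dimension and to nonquadratic functions. For positive integers $n_1,n_2,n_3$ with sum $n$, split $x\in\mathbb R^n$ into blocks $x^{(1)},x^{(2)},x^{(3)}$ of these sizes. Define

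$$H=\operatorname{diag}(\lambda_1I_{n_1},\lambda_2I_{n_2},-\lambda_3I_{n_3}),\qquad \pi(x)=\big(\|x^{(1)}\|,\|x^{(2)}\|,\|x^{(3)}\|\big),\qquad \mathcal C=\pi^{-1}(\mathcal C_3).$$

The set $\mathcal C$ is a nonempty open cone.

**Theorem 3.4.** *Suppose that Assumption 3.2 holds. There are $\zeta,C>0$, independent of $n_1,n_2,n_3$, with the following property. Let $f$ be continuously differentiable, let $0<R\le\infty$, and suppose that*

$$\|\nabla f(x)-Hx\|\le\zeta\|x\|\qquad\text{whenever }\|x\|\le R. \tag{3.7}$$

*Then, from every $x_0\in\mathcal C$ with $\|x_0\|\le R/C$, Algorithm 1 generates iterates with*

$$\|x_k\|\le C\,2^{-\lfloor k/2\rfloor}\|x_0\|\qquad\text{for all }k.$$

*The same holds if $t$, $\bar\alpha$ and $q$ are each changed by at most $\zeta$.*

*Proof.* First let $f(x)=\frac12x^THx$. Choose a unit vector in each block, parallel to the corresponding block of $x_0$ when that block is nonzero. Their span is invariant, and the iteration on it is that of Theorem 3.3 started from $\pi(x_0)$.

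Compactness in $\mathbb R^3$ now gives the following bounds for the first two iterations. They are uniform over unit vectors $x_0\in\mathcal C$ and over the block sizes.

- All trial points have norm at most some constant $C_1-1$.
- The quantities $\|d_0\|$, $\|g_1\|$ and $\|P_1y_0\|$ are bounded away from zero.
- The inequalities in (i)–(iii) hold with a positive margin, and $\pi(x_2)$ stays a positive distance from the complement of $\mathcal C_3$.

Now let $f$ satisfy (3.7), with $f(0)=0$, and let $x_0\in\mathcal C$ with $\|x_0\|\le R/C_1$. Replacing $f$ by $f(\|x_0\|\,\cdot)/\|x_0\|^2$ rescales the iterates and changes neither the steps nor $\zeta$. So we may assume that $\|x_0\|=1$ and $R\ge C_1$. On the ball of radius $C_1$, the values and gradients of $f$ differ from those of the quadratic by $O(\zeta)$.

Carry out two iterations with the trial exponents and the branches of Theorem 3.3. This takes a fixed number of evaluations, linear operations, inner products and divisions by quantities bounded away from zero. By induction over these operations, for small $\zeta$ every trial point stays in the ball of radius $C_1$, and every computed quantity changes by $O(\zeta)$. The implied constants do not depend on the dimension. Changes of size $\zeta$ in $t,\bar\alpha,q$ have the same effect.

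The map $\pi$ is 1-Lipschitz, so for small $\zeta$ all the margins remain positive. Algorithm 1 therefore takes exactly these branches, and

$$x_2\in\mathcal C,\qquad \|Hx_2\|\le\tfrac12\|Hx_0\|,\qquad d_2=-g_2.$$

The last equality means that the algorithm begins afresh at $x_2$. The result follows by induction, with $C=C_1\|H\|\|H^{-1}\|$. □

**Remark 3.5.** We may take $\zeta<\min_i\lambda_i$. Any $C^2$ function with a critical point whose Hessian is within $\zeta/2$ of $H$ satisfies (3.7) after a translation, for some $R>0$. That point is a nondegenerate saddle with $n_3$ negative eigenvalues, and $n_3$ can be any number from $1$ to $n-2$. Nondegenerate critical points persist under small $C^2$ perturbations, so the trap persists too. An example satisfying the hypotheses of [14] is the coercive polynomial

$$f(x)=\tfrac12x^THx+\tfrac14\|x\|^4,\qquad R=\sqrt\zeta.$$

Here $f(x_k)\to0$, whereas $\min f=-\lambda_3^2/4$.

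## 4. Sharpness of the parameter range

In this section $\eta_k=\eta$ is constant and $\delta<1/2$. As Definition 2.3 permits, the strong Wolfe steps may depend on the starting point. The first result reduces the construction of a trap to a finite computation on a convex quadratic.

**Theorem 4.1.** *Let $A$ be positive definite of order $n_A\le2$. Suppose that $N\ge2$ steps of a run on $\frac12x^TAx$ satisfy the following conditions:*

(i) *the inequalities (1.2) are strict;*

(ii) *$g_k^Ty_{k-1}>0$ for $1\le k<N$, and $g_N^Ty_{N-1}<0$;*

(iii) *for some $\bar\nu>0$, we have $Q_N(\bar\nu)<0$ and $Q_{N-1}>0$ on $[0,\bar\nu]$.*

*Then, for some $\nu>0$, the origin is a trap for the quadratic with Hessian $\operatorname{diag}(A,-\nu)$. It is reached in at most $N+n_A$ steps.*

*Proof.* Choose a root $\nu\in(0,\bar\nu)$ of $Q_N$, and embed the given run by appending a zero coordinate. By (2.3),

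$$Q_N(\nu)=Q_{N-1}(\nu)+\alpha_{N-1}S,$$

where $S$ does not depend on $\alpha_{N-1}$. Condition (iii) gives $S<0$.

For a nearby start in $\mathbb R^{n_A+1}$, keep $\alpha_0,\dots,\alpha_{N-2}$ unchanged. The numbers $Q_{N-1}(\nu)$ and $S$ depend continuously on the start. Take $\alpha_{N-1}=-Q_{N-1}(\nu)/S$, which is close to the original step. Then (i) and (ii) persist, the last coordinate of $x_N$ is zero, and the method restarts at $x_N$.

Continue with exact line searches, which satisfy (1.2). The first two directions after a restart are then those of the linear CG method, so the origin is reached in at most $n_A$ further steps. The iterates are uniformly bounded over a small neighbourhood of the original start. Homogeneity gives an open cone on which (2.9) holds. □

**Theorem 4.2.** *Let $\eta_k=\eta$ be constant.*

(a) *If $-1<\eta<8$, then for all sufficiently small $\sigma$ no strict saddle of a $C^2$ function is a trap.*

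(b) *If $\eta\le-1$ or $\eta\ge8$, then for all $0<\delta<\sigma<1$ with $\delta<1/2$ there is a nondegenerate indefinite quadratic, in at most three variables, whose saddle is a trap. From each point of an open cone, some run reaches the saddle in at most five steps.*

*Proof.* Part (a) follows from Theorem 3.1, since $\eta\in I_\sigma$ for small $\sigma$. For (b), we verify the conditions of Theorem 4.1 in three cases.

In the first two cases we take $A=1$ and $g_0=1$, so that $d_k=-g_k$ by (1.4). A step $\alpha_{k-1}=1+\varepsilon$ with $\varepsilon>0$ gives $g_k^Ty_{k-1}>0$ and

$$\rho_k=\varepsilon,\quad \chi_k=1,\quad \beta_k=\varepsilon(1+\varepsilon),\quad b_k=1+\eta+\varepsilon,\quad c_k=(\eta-1)\varepsilon. \tag{4.1}$$

A step $1-\varepsilon$ with $0<\varepsilon<1$ gives $g_k^Ty_{k-1}<0$. Both steps satisfy (1.2) strictly when $\varepsilon<\min\{\sigma,1-2\delta\}$.

**I. The case $\eta<-1$.** Take $N=2$ and the steps $1+\varepsilon$, $1-\varepsilon$. For small $\varepsilon$ we have $b_1<0$. By (2.4), condition (iii) holds for large $\bar\nu$.

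**II. The case $\eta=-1$.** Take $N=3$ and the steps $1+\varepsilon'$, $1+\varepsilon$, $1-\varepsilon$. Fix a small $\varepsilon$ and let $\varepsilon'\downarrow0$. By (4.1), $b_1,c_1,\beta_1\to0$, while $b_2+c_2=-\varepsilon$. Hence (2.3) gives, uniformly on bounded intervals,

$$Q_2(\nu)\to1+\nu,\qquad Q_3(\nu)\to(1+\nu)\big(1-\varepsilon(1-\varepsilon)\nu\big).$$

For small $\varepsilon'$, condition (iii) holds with $\bar\nu=2/(\varepsilon(1-\varepsilon))$.

**III. The case $\eta\ge8$.** Take $N=3$ and

$$A=\begin{pmatrix}1&\sqrt3\\ \sqrt3&4\end{pmatrix},\qquad g_0=(1,0).$$

The steps $\alpha_0=\alpha_1=1$ are exact, and give

$$g_1=(0,-\sqrt3),\qquad \beta_1=3,\qquad a_1=b_1=1,\qquad d_1=(-3,\sqrt3),\qquad g_2=0.$$

For $\alpha_0=1+s$, we have $g_1=(-s,-\sqrt3(1+s))$, and (2.1) gives

$$d_1=\big(-3-(5+\eta)s,\ \sqrt3(1+2s)\big)+O(s^2).$$

Thus, at $(\alpha_0,\alpha_1)=(1,1)$, the first component of $\partial g_2/\partial\alpha_0$ is $-\eta$, while $\partial g_2/\partial\alpha_1=(0,\sqrt3)$. By the inverse function theorem there are steps, depending smoothly on $\varepsilon$ near zero, for which

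$$g_2=\varepsilon w,\qquad w=(\sqrt3/2,\ 1/2).$$

For small $\varepsilon>0$, these steps satisfy (1.2) strictly, and

$$\beta_2=\frac{\sqrt3}{24}\varepsilon+O(\varepsilon^2)>0,\qquad \rho_2=-\frac{\sqrt3}{12}\varepsilon+O(\varepsilon^2),\qquad \chi_2=-\frac{(w^Td_1)(w^Tg_1)}{\|d_1\|^2}.$$

The last expression is smooth in $\varepsilon$ and equals $-1/8$ at zero. It is at least $-1/8$ for both signs of $\varepsilon$, because the proof of (2.5) uses only (1.4). Hence $\chi_2=-1/8+O(\varepsilon^2)$, and

$$b_2=1-\frac\eta8-\frac{\sqrt3}{12}\varepsilon+O(\varepsilon^2)<0.$$

This includes the endpoint $\eta=8$. Since $Q_2$ has positive coefficients and $Q_3$ has a negative leading coefficient, condition (iii) holds.

Let $\alpha_2$ be the exact step. It remains to check the restart at $x_3$. In the orthonormal basis $(w,Jw)$, as $\varepsilon\downarrow0$,

$$A=\frac14\begin{pmatrix}13&5\sqrt3\\5\sqrt3&7\end{pmatrix},\qquad \frac{d_2}\varepsilon\to-(1,W),\qquad W=\frac{\sqrt3}8(\eta-2)>1.$$

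Write $A(1,W)^T=(U,V)^T$, so that $U,V>0$. Then $\alpha_2\to1/(U+WV)$ and

$$\frac{g_3^Ty_2}{\varepsilon^2}\to\frac{V(V-WU)}{(U+WV)^2}.$$

This limit is negative, since $4(V-WU)=5\sqrt3(1-W^2)-6W<0$. All conditions of Theorem 4.1 therefore hold for small $\varepsilon$. □

## 5. Application to randomly initialized NTTRMIL

The cone of Theorem 3.3 is narrow in three dimensions. In high dimension, the corresponding cone can contain almost the whole sphere.

**Theorem 5.1.** *Suppose that Assumption 3.2 holds. There are $c>0$ and $n_0$ such that, whenever $n\ge n_0$ and $1\le n_3\le cn$, the sizes $n_1,n_2$ can be chosen with the following property. Let $f$ satisfy (3.7), and let $x_0$ have any rotation invariant distribution on $\{0<\|x\|\le R/C\}$. Then Algorithm 1 converges to the origin with probability at least $1-6e^{-cn}$.*

*Proof.* The cone $\mathcal C_3$ contains a ball of some radius $r_0>0$ about a unit vector $\bar x=(\bar x_1,\bar x_2,0)$ with $\bar x_1,\bar x_2>0$. Take $n_1=\lfloor\bar x_1^2n\rfloor$ and $n_2=n-n_1-n_3$. For small $c$ and large $n$, all block sizes are positive and

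$$\big|\sqrt{n_i/n}-\bar x_i\big|\le r_0/4,\qquad i=1,2,3.$$

The direction of $x_0$ has the same law as that of a standard Gaussian vector $G$. A 1-Lipschitz function of $G$ has variance at most one, and deviates from its mean by more than $s$ with probability at most $2e^{-s^2/2}$ [2]. The variance bound shows that the mean of $\|G^{(i)}\|$ is within $1$ of $\sqrt{n_i}$. Hence

$$\mathbb P\Big(\big|\|G^{(i)}\|-\sqrt{n_i}\big|>1+s\Big)\le2e^{-s^2/2}.$$

Take $s=r_0\sqrt n/8$ and $n\ge64/r_0^2$. With probability at least $1-6e^{-r_0^2n/128}$, each coordinate of $\pi(G)/\sqrt n$ is within $r_0/2$ of the corresponding coordinate of $\bar x$. In that event $G\in\mathcal C$. Decreasing $c$ if necessary, we conclude by Theorem 3.4. □

In particular, take $f(x)=\frac12x^THx$ and a standard Gaussian start. Algorithm 1 converges to the saddle with probability at least $1-6e^{-cn}$. If $\eta_k$ is truncated to $[0,1]$, the probability is zero by Theorem 3.1.

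**Remark 5.2.** The experiments in [14] use $t=0.01$, $\varphi=0.25$, $\delta=10^{-4}$ and $\sigma=10^{-3}$. With $\bar\alpha=1$ and $q=2$, conditions (3.3) and (3.4) hold for $i=0$, $j=13$ and $\omega=0.9995$. The formulas of Section 3 then give

$$\tau=80.92,\qquad M\approx90.48,\qquad \cos\psi_*\approx0.745.$$

The trapping Hessian is close to $\operatorname{diag}(2^{-13},2^{-13},-0.00998)$, and the accepted steps alternate between $2^{13}$ and $1$. At the odd iterations $\eta_k\approx-182$, far outside $I_\sigma=(-0.999,\,7.984)$.

**Remark 5.3.** Truncation keeps the first-order guarantee. Since $\|d_{k-1}\|\ge\|g_{k-1}\|$, formula (1.3) gives

$$\|d_k\|\le\|g_k\|\Big(1+(2+|\eta_k|)\frac{\|y_{k-1}\|}{\|g_{k-1}\|}\Big).$$

Suppose that $\eta_k$ is bounded, the level set is bounded, and the gradient is Lipschitz continuous near it. If $\|g_k\|$ stayed away from zero, then $\|d_k\|$ would be bounded. This contradicts Zoutendijk's condition $\sum\|g_k\|^4/\|d_k\|^2<\infty$ [10, Theorem 3.2].

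## 6. Conclusion

The first-order convergence theorem for NTTRMIL cannot be strengthened to almost sure saddle avoidance, however small the strong Wolfe tolerance is. With a geometric line search of ratio $q>1/(1-\sigma)$ and $\delta<1/2$, every $t>0$ admits nondegenerate saddles that attract an open cone of starts and persist under perturbation. The cause is that (1.5) does not keep the combination of the two RMIL directions convex. Constant parameters exclude traps for small $\sigma$ exactly when $-1<\eta<8$, and truncation to $[0,1]$ excludes them for every $\sigma<1$.

The trapping Hessians constructed here form an open but thin set, and we make no claim about how often they occur in applications. For nonquadratic functions, Theorem 3.1 is local. It excludes traps in the sense of Definition 2.3, but does not show that the global basin of a saddle has measure zero.
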